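# Fully Dynamic Chordal Graphs in O(ω log n) Time per Move

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms that learn or sample decomposable models walk through chordal graphs by adding or removing one line at a time. Since 1999, the best general bound for testing and performing such a move on $n$ vertices has been $O(n)$. This paper presents a deterministic, linear-space data structure that does both in amortized time $O(\omega\log n)$, where $\omega$ is the largest clique size. The factor $\omega$ cannot be replaced by $\omega^{1-\varepsilon}$ under the online matrix-vector conjecture, and no algorithm that stores a junction tree explicitly can reach our bound. A second structure accepts arbitrary updates, including those that destroy chordality. It decides after each one whether the graph is chordal, in amortized time polynomial in the degeneracy and in $\log n$. As an application, we maintain the best-scoring neighbor required by greedy search.

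## 1 INTRODUCTION

A decomposable model is a probabilistic model whose independence relations are described by a chordal graph. Its structure is commonly learned by a walk in which each step adds or removes one line (i.e. undirected edge) and keeps the graph chordal. We call such a step a *move*. Stepwise selection [7] and the Monte Carlo sampler of Giudici and Green [10] both proceed by moves.

The graphs one move away from a chordal graph form its inclusion boundary. Auvray and Wehenkel [2] showed that hill-climbing in this neighborhood asymptotically finds an inclusion-optimal model when the target is represented by an undirected graph, and they proposed it for domains with many variables. The score of a move is local: it involves only the two vertices concerned and their common neighbors. Its legality is not local, since a new line may close a long chordless cycle. This raises the question of whether the cost of a move must grow with the number $n$ of variables.

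Ibarra [13] tests and performs moves in time $O(n)$ by updating a junction tree. A variant of his algorithm tests additions in time $O(\log^2 n)$, but its bounds for the other operations remain at least linear. Mezzini [15] obtains constant-time tests with $O(n^2)$ time per move. Banerjee, Raman and Satti [3] give further bounds for removals and an $\Omega(\log n)$ lower bound. Practical representations are compared in [19]. When the clique size $\omega$ is constant, logarithmic time follows from Korhonen's dynamic treewidth algorithm [14], whose bound is exponential in $\omega$. To our knowledge, no bound polynomial in $\omega$ and $\log n$ was known.

In this paper, we prove three such bounds.

- Moves can be tested and performed in amortized time $O(\omega\log n)$ (Proposition 4). For graphs with at most $m$ lines, this is $O(\sqrt m\log n)$.
- Under arbitrary updates of a graph of degeneracy at most $d$, chordality can be decided in amortized time $d^{O(1)}\log^3 n$ (Proposition 9).
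- The best-scoring graph of the inclusion boundary can be maintained in amortized time $\delta\,\omega^{O(1)}\log^5 n$ per move, where $\delta$ is one plus the sum of the degrees of the two vertices concerned (Proposition 10). Enumerating the boundary as in [7] takes $O(n^2)$ time per step.

The first result has to overcome an obstacle: two moves may force $\Omega(n)$ changes in the junction tree, even when $\omega=O(\log n)$. We therefore leave part of the tree unrecorded, and recover the missing pointers from time stamps when they are needed.

Section 2 recalls how moves act on junction trees. Section 3 proves the main result and the lower bounds. Section 4 treats arbitrary updates, and Section 5 applies both structures to greedy search.

## 2 BACKGROUND

Let $G$ be an undirected graph with $n\ge2$ vertices and $m$ lines. We write $ne(a)$ for the set of neighbors of $a$, and $ne(a,b)=ne(a)\cap ne(b)$. A *clique* is a maximal complete set. An *update* adds or removes one line, and a *move* is an update between two chordal graphs. We reserve the words *node* and *edge* for trees and other auxiliary graphs.

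A tree whose nodes are vertex sets has the *junction property* if, for each vertex $v$, the nodes containing $v$ form a subtree $T_v$. A *junction tree* of $G$ is such a tree on the cliques of $G$. The *separator* of an edge is the intersection of its two ends. Separators may be empty, so $G$ need not be connected. We use the following standard facts (see [5]).

- A chordal graph has a junction tree. It has at most $n$ cliques, of total size at most $n+m$.
- If complete sets covering all vertices and lines of $G$ can be arranged in a tree with the junction property, then $G$ is chordal.
- The separator of an edge consists of the vertices that occur on both sides of that edge. It meets every path of $G$ from a vertex occurring on one side to a vertex occurring on the other.

**Proposition 1 (from [9, 10, 13]).** *Let $T$ be a junction tree of a chordal graph $G$.*

1. *Removing a line $a-b$ is a move if, and only if, exactly one clique $K$ contains $a$ and $b$. A junction tree of the new graph is then obtained as follows. Replace $K$ by two adjacent nodes $K\setminus\{b\}$ and $K\setminus\{a\}$. Attach each edge formerly at $K$ to one of them that contains its separator. If a new node is contained in a neighbor, contract it into such a neighbor.*

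2. *Let $a,b$ be nonadjacent, and let $K_a,K_b$ be the ends of the shortest path of $T$ from $T_a$ to $T_b$. Then $S=K_a\cap K_b$ equals $ne(a,b)$. Adding $a-b$ is a move if, and only if, the smallest separator on this path has size $|S|$. A junction tree of the new graph is then obtained as follows. Delete an edge of the path with a smallest separator. Join a new node $S\cup\{a,b\}$ to $K_a$ and $K_b$, and contract into it whichever of these two it contains.*

In both cases, the edges that survive keep their separators.

We work on a random access machine with words of $O(\log n)$ bits. Amortized bounds refer to sequences that start from the empty graph, after an initialization in time $O(n)$. Any chordal graph can be reached from there by $m$ moves, following a perfect ordering. We denote by $\omega$ the largest clique size that occurs during the sequence. The algorithms need not know it.

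## 3 TESTING AND PERFORMING MOVES

In this section, we first describe an incomplete representation of a junction tree. We then show how to recover the missing information, prove the main result, and discuss its optimality.

### 3.1 An incomplete representation

We start from the dynamic trees of Sleator and Tarjan [18]. Root a junction tree $T$ and partition its nodes into downward paths. The edges of these paths are *solid* and the other edges are *dashed*. The path containing the root is the *root path*.

Each path is stored in a binary tree, with its top node leftmost. For a path other than the root path, the root of its binary tree is declared a *middle child* of the node of $T$ from which the path hangs. This gives a second rooted tree $W$ on the cliques, called the *virtual tree*. The words ancestor, descendant and highest always refer to $W$, and a node is its own ancestor.

Let $D(z)$ be the set of descendants of $z$. It consists of an interval of a solid path, together with the subtrees of $T$ that hang from this interval by dashed edges. The *left border* of $z$ is the edge from the first node of the interval to its parent in $T$. The *right border* is the solid edge that follows the last node. Either may be absent. Two properties will be used.

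**(V1)** Every nonempty set of nodes that is connected in $T$ has a *highest* member, which is an ancestor of all its members.

**(V2)** The only edges of $T$ leaving $D(z)$ are the borders of $z$. The components of $D(z)\setminus\{z\}$ in $T$ are the sets $D(c)$, for $c$ a child of $z$ in $W$. The left border is incident to $z$ or to $D(c)$ for the left child $c$, and likewise on the right.

Property (V2) restates the description of $D(z)$. For (V1), consider the solid path through the member closest to the root of $T$. The set meets this path in an interval, and its other members hang from that interval. The lowest common ancestor of an interval of a binary tree belongs to the interval, and it is the required member.

We store the following information.

- Each node has its sorted list of vertices and its pointers within its binary tree. It also points to the edge to its parent in $T$ and to its solid edge to a child, when these exist.
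- Each node records its two borders, and an edge with smallest separator among those pointed to from its interval. These fields are recomputed in constant time after a rotation.
- Each edge has its sorted separator. A solid edge records both ends. A dashed edge records **only its lower end**.

The root path can be reversed with the usual lazy reversal bits, which moves the root of $T$ to its other end.

Thus a middle child does not know its parent, and a parent does not know its middle children. The complete trees $T$ and $W$ exist only in the analysis, and reattaching the upper ends of any number of dashed edges takes no time.

To compensate, each node carries a distinct integer *stamp*, and each vertex $v$ carries a pointer $\mathrm{last}(v)$. We maintain two invariants.

**(S1)** The stamp of a node exceeds the stamps of its children in $W$.

**(S2)** $\mathrm{last}(v)$ is the clique of largest stamp that contains $v$.

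By (V1), $\mathrm{last}(v)$ is then the highest node of $T_v$. To *stamp* a node $K$, we give it a stamp larger than all previous ones and set $\mathrm{last}(v)=K$ for every $v\in K$. This takes time $O(\omega)$. Replacing the stamps by their ranks after every $\Theta(n^2)$ stampings keeps them within a word at negligible cost.

Suppose that $W$ is rearranged. We say that a set $U$ of nodes *covers* the change if, in the new tree,

- $U$ contains all new nodes and the parent of each of its non-root members,
- each node outside $U$ has kept its parent or has its parent in $U$, and
- each vertex of a deleted node belongs to a member of $U$.

Stamping the members of such a set, children before parents, restores (S1) and (S2).

### 3.2 Recovering the missing pointers

**Lemma 2.** *Given a complete set $S$, a procedure* LOCATE$(S)$ *finds the highest node $h$ containing $S$. It visits only ancestors of $h$ in the binary tree of $h$, and spends time $O(\omega)$ on each.*

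PROOF. The nodes containing $S$ form a nonempty subtree of $T$, so $h$ exists by (V1). If $S$ is empty, return the root of $W$, to which we keep a pointer.

Otherwise, the nodes $\mathrm{last}(s)$, $s\in S$, are all ancestors of $h$. Let $z$ be the one with the smallest stamp. By (S1), it is the lowest of them. We move $z$ downward, keeping it an ancestor of $h$ and a descendant of every $\mathrm{last}(s)$.

If $S\subseteq z$, then $z=h$. If not, choose $s\in S\setminus z$. The node $\mathrm{last}(s)$ is a proper ancestor of $z$, so it lies outside $D(z)$. The path of $T$ from $h$ to $\mathrm{last}(s)$ stays in $T_s$. It therefore avoids $z$ and leaves $D(z)$ through a border whose separator contains $s$. The two borders cannot both contain $s$, because $z$ lies between them and $s\notin z$.

By (V2), $h$ is a descendant of the left child of $z$ if the left border contains $s$, and of the right child otherwise. We move to that child. The rule is symmetric in left and right, so pending reversals above $z$ do not affect it. Each step scans a constant number of sorted lists of length at most $\omega$. ∎

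LOCATE need not return the actual upper end of a dashed edge. The next proof shows that the node it returns is an equally valid upper end, and that using it can only help the amortized analysis. Let

$$\Phi=\sum_z\log_2|D(z)|. \qquad (1)$$

We use the potential $c\,\omega\,\Phi$ for a sufficiently large constant $c$.

**Lemma 3.** *A procedure* ACCESS$(x)$ *makes a given node $x$ the root of $W$ in amortized time $O(\omega\log n)$. It preserves (S1) and (S2). It may replace $T$ by another junction tree with the same root, in which every edge keeps its separator. If $x$ is on the root path, then $T$ and its solid paths are unchanged.*

PROOF. Climb from $x$ to the root $r$ of its binary tree. Unless this tree stores the root path, $r$ has exactly one border, which is a dashed edge $e$. Let $S$ be its separator and $p$ its unrecorded upper end. Compute $h=$ LOCATE$(S)$. Since $S\subseteq p$, the node $h$ is an ancestor of $p$. In particular, $h\notin D(r)$.

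Redefine $T$ by moving the upper end of $e$ from $p$ to $h$. The vertices that occur both inside and outside $D(r)$ are exactly those of $S$, and $S\subseteq h$. Hence the result is a junction tree in which $e$ still has separator $S$. In $W$, the node $r$ becomes a middle child of an ancestor of its former parent. Thus (S1) still holds, no set $D(z)$ grows, and $\Phi$ does not increase.

Remember $h$ temporarily as the parent of $r$, and continue climbing from $h$. When the root is reached, we know the whole path $U$ from $x$ to the root in the modified tree $W$. Let $\ell$ be its length. By Lemma 2, the calls to LOCATE visited disjoint parts of $U$. The time spent so far is therefore $O(\omega(\ell+1))$.

Now splay $x$ in the virtual tree (see Proposition 11 in the appendix). This needs only the middle-child pointers on $U$. When an edge becomes solid or dashed, its recorded ends are updated in constant time. All rotations are between members of $U$, so $U$ covers the change. We keep track of the parents of its members during the splay, and stamp $U$ afterward.

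The total time is $O(\omega(\ell+1))$, while $\ell+2\Delta\Phi\le O(\log n)$ by Proposition 11. This gives the amortized bound. If $x$ is on the root path, no dashed edge is met and only rotations occur. ∎

We can now prove our main result.

**Proposition 4.** *There is a deterministic data structure of size $O(n+m)$ that maintains a chordal graph and supports the following operations in amortized time $O(\omega\log n)$.*

- TEST$(a,b)$ *decides whether updating the pair $a,b$ is a move. It also returns $ne(a,b)$ if the answer is positive or if $a,b$ are nonadjacent.*
- MOVE$(a,b)$ *performs the update if it is a move.*

PROOF. Besides the representation above, we keep two balanced search trees. The first stores every line $a-b$ with the number $t(a,b)=|ne(a,b)|$. The second stores the edges of $T$, ordered by separator, and each operation on it costs $O(\omega\log n)$. The total size is $O(n+m)$. For the empty graph, $T$ is a star of dashed edges on the singletons, and $\Phi=\log_2 n$.

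*Exposing a path.* To *cut below* a node, we access it and make its right child, if any, a middle child. The second step changes no parent in $W$. To *expose* the path from $x$ to $y$, we cut below $x$, reverse the root path, and cut below $y$. The root path then runs exactly from $x$ to $y$.

*Testing a line.* Compute $K=$ LOCATE$(\{a,b\})$ and access $K$. The access passes through all the nodes visited by LOCATE and pays for them. The clique $K$ is the only one containing $a$ and $b$ if, and only if, $t(a,b)=|K|-2$. In that case, $ne(a,b)=K\setminus\{a,b\}$.

*Testing a nonadjacent pair.* Expose the path from $\mathrm{last}(a)$ to $\mathrm{last}(b)$. Its nodes containing $a$ form a prefix, and those containing $b$ form a disjoint suffix. Two binary searches find the last node $K_a$ of the prefix and the first node $K_b$ of the suffix. Each search is paid for by accessing the last node it visits.

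Cut below $K_b$, reverse the root path, cut below $K_a$, and reverse again. Only nodes of the root path are accessed, so no edge is reattached. The root path now runs from $K_a$ to $K_b$, and the root of $W$ records an edge $e$ with smallest separator on it. We compute $S=K_a\cap K_b$ and apply Proposition 1.

*Adding a line.* After a positive test, write the root path as
$$K_a,\dots,L,\;L',\dots,K_b,$$
where $e$ joins $L$ and $L'$. Split its binary tree at $e$ and reverse both parts. The new root path is
$$L,\dots,K_a,\;K,\;K_b,\dots,L', \qquad K=S\cup\{a,b\},$$
except that $K_a$ and $K_b$ are first deleted from their parts if they are contained in $K$. The new node $K$ becomes the root of $W$, with the two parts as its left and right subtrees. It inherits the remaining edges of the deleted nodes. At most two of these are solid, and the dashed ones require no work. The result represents the junction tree of Proposition 1.

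*Removing a line.* After a positive test, let $K$ be the clique containing $a$ and $b$. Make $K$ the root of $T$.

Another clique contains $K\setminus\{b\}$ if, and only if, some edge has separator $K\setminus\{b\}$. Indeed, the first edge from $K$ toward such a clique has this separator, and conversely both ends of such an edge contain it. We look for such an edge in the second search tree. If one exists, it has a recorded end $K'\neq K$, because the root $K$ is not the lower end of any edge. If none exists, set $K'=K$. Define $K''$ in the same way from $K\setminus\{a\}$.

Expose the path from $K'$ to $K''$. It passes through $K$, since the paths from $K$ to $K'$ and to $K''$ lie in $T_a$ and $T_b$, which share only $K$. If $K$ has a predecessor on this path, call it $A$. It contains $K\setminus\{b\}$ by the junction property. Otherwise, let $A$ be a new node $K\setminus\{b\}$, which is a clique of the new graph. Define $B\supseteq K\setminus\{a\}$ symmetrically.

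Splay $K$ and delete it together with its solid edges. Splay $A$ and $B$ to the roots of the two remaining parts. Make $B$ the right child of $A$, and join them in $T$ by a solid edge with separator $S=K\setminus\{a,b\}$. No dashed edge at $K$ has both $a$ and $b$ in its separator. Each of them is reattached to $A$ or $B$ as in Proposition 1, which again requires no work.

*Cost of a move.* Once the path is exposed, either rearrangement uses a constant number of splays within parts of the root path. A node is splayed to the top of its part before it is deleted or its edge pointers are changed. These splays do not call LOCATE, so stamping can wait until the end.

Splitting and deleting do not increase $\Phi$. The final assembly, including the reattachment of all dashed edges, enlarges $D(z)$ only for $z=K$ in an addition and for $z\in\{A,B\}$ in a removal. It increases $\Phi$ by at most $2\log_2 n$.

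The new nodes and the surviving nodes on the splay paths cover the change. In particular, the vertices of the deleted nodes lie in $K$, or in $A\cup B$. We stamp these nodes. By Proposition 11, the amortized cost of the splays and the stamping is $O(\omega\log n)$.

Finally, a constant number of edges enter or leave the second search tree. In the first, we delete $a-b$ or insert it with $t(a,b)=|S|$. We also change $t(a,s)$ and $t(b,s)$ by one for each $s\in S$. No other count changes. This takes time $O(\omega\log n)$. ∎

### 3.3 Lower bounds

In a forest, two nonadjacent vertices are disconnected exactly when TEST succeeds and returns the empty set. The $\Omega(\log n)$ cell-probe bound for connectivity in dynamic forests [16] thus applies already for $\omega=2$ (see also [3]).

For the dependence on $\omega$, consider the online matrix-vector problem. We are given an $N\times N$ Boolean matrix $M$ and then $N$ vectors $v$, and must output each Boolean product $Mv$ before seeing the next vector. It is conjectured in [11] that total time $O(N^{3-\varepsilon})$ is impossible for every $\varepsilon>0$.

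**Proposition 5.** *Under this conjecture, no data structure supports* TEST *and* MOVE *in amortized time $O(n^{1-\varepsilon})$, and hence none does so in time $\omega^{1-\varepsilon}\log^{O(1)}n$. This holds even if only removals, or only additions, are tested.*

PROOF. Take vertices $r_1,\dots,r_N,c_1,\dots,c_N,z,w$. Each graph below is partitioned into a complete set and an independent set. Such graphs are chordal, so all updates between the two parts are moves.

For removals, make $\{r_1,\dots,r_N,z,w\}$ complete. Join $c_j$ to $r_i$ when $M_{ij}=1$, and to $z$ when $v_j=1$. No $c_j$ is adjacent to $w$. Hence $r_i-z$ lies in a single clique if, and only if, no $c_j$ is adjacent to both of its ends, that is, $(Mv)_i=0$.

For additions, make $\{c_1,\dots,c_N,w\}$ complete. Join $r_i$ to $c_j$ when $M_{ij}=1$. Join $z$ to $w$, and to $c_j$ when $v_j=0$. If $M_{ij}=v_j=1$, adding $r_i-z$ creates the chordless cycle $r_i,c_j,w,z$. If there is no such $j$, the neighborhood of $r_i$ remains complete after the addition, and the graph remains chordal.

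In both cases, $n=2N+2$ and $O(N^2)$ operations compute all the products. ∎

The next bound is unconditional. It explains why part of the junction tree was left unrecorded.

**Proposition 6.** *Suppose that a data structure keeps one record per clique, with pointers to the records of its neighbors in a junction tree. Then it needs amortized time $\Omega(n)$ per move, even on sequences with $\omega\le2\log_2 n$.*

PROOF. Let $r\geq2$ and let $Q=\{a_1,b_1,\dots,a_r,b_r\}$ be complete. For $\sigma\in\{0,1\}^r$, let $S_\sigma$ contain $a_i$ when $\sigma_i=0$ and $b_i$ otherwise. Add a vertex $x_\sigma$ with neighborhood $S_\sigma$, so that $n=2^r+2r$. Removing $a_i-b_i$ is a move, and we call the resulting graph $G_i$.

In $G_i$, exactly two cliques contain $S_\sigma$. One is $C_\sigma=S_\sigma\cup\{x_\sigma\}$. The other is $Q\setminus\{b_i\}$ or $Q\setminus\{a_i\}$, according to $\sigma_i$. These two cliques are adjacent in every junction tree, as are the two large cliques. So each $C_\sigma$ is a leaf, and two leaves share their neighbor exactly when they agree in coordinate $i$.

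Two moves lead from $G_1$ to $G_2$. Among the leaves whose records are unchanged, agreement in the first coordinate must coincide with agreement in the second. At most two of the four values of $(\sigma_1,\sigma_2)$ can occur among them. Hence at least $2^{r-1}$ records change. Alternating between $G_1$ and $G_2$ proves the claim. ∎

On these sequences, Proposition 4 gives amortized time $O(\log^2 n)$.

## 4 EXTENSION TO ARBITRARY UPDATES

We now let the graph leave the class of chordal graphs and ask to be told whenever it is chordal. No junction tree is available in the meantime, so we reduce the question to counting connected components.

Let $\mathcal K$ be a family of complete sets, with repetitions allowed. For $k\ge1$, let $J_k$ be the graph on the members of size at least $k$ in which two members are adjacent when they share at least $k$ vertices. Let $c_k$ be its number of components. The next lemma is a form of the classical spanning-tree characterization of junction trees [1, 4].

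**Lemma 7.** *If $\mathcal K$ contains all cliques of a graph $H$ with $n$ vertices, then $H$ is chordal if, and only if, $\sum_k c_k=n$.*

PROOF. Weight each pair of members by the size of its intersection. By Kruskal's algorithm, a maximum spanning tree has $|\{K:|K|\geq k\}|-c_k$ edges of weight at least $k$. Its weight is therefore $\sum_K|K|-\sum_k c_k$.

In any spanning tree, a vertex lying in $j$ members contributes at most $j-1$ to the weight, with equality exactly when these members form a subtree. So the weight is at most $\sum_K|K|-n$, with equality exactly when the tree has the junction property. Such a tree implies that $H$ is chordal. Conversely, a junction tree extends to $\mathcal K$ by attaching each remaining member to a clique containing it. ∎

### 4.1 Updates with few common neighbors

The graphs $J_k$ may change too much to be stored. We replace them by graphs with the same components, using balanced trees of small summaries in the manner of sparsification [8].

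Two complete sets of size at least $k$ are *$k$-linked* in a graph if no set of fewer than $k$ vertices meets every path between them. Paths with a single vertex count. By Lemma 13 in the appendix, this is an equivalence relation with at most as many classes as the graph has vertices.

**Lemma 8.** *Let $H$ evolve from the empty graph by updates of pairs that have at most $p$ common neighbors, where $p\ge2$. Suppose that these neighbors are supplied with each update. One can maintain a flag, a family $\mathcal K$ of complete sets, and multigraphs $\Gamma_k$ for $k\ge2$, such that:*

1. *if the flag is raised, then $H$ is not chordal;*
2. *otherwise, $\mathcal K$ contains all cliques of $H$, and $\Gamma_k$ has the same nodes and components as $J_k$.*

*An update takes time $p^{O(1)}\log n$, which also bounds the number of changes to the $\Gamma_k$. At the same cost, an extra complete set may be inserted in $\mathcal K$ or withdrawn. We require that there be polynomially many extra sets, each withdrawn before it ceases to be complete.*

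PROOF. When a line $e=a-b$ is added, record the set $U_e=\{a,b\}\cup ne(a,b)$. It has at most $p+2$ elements and stays fixed until $e$ is removed. The *patch* $H_e$ is the subgraph of the current graph induced by $a$, $b$ and the vertices of $U_e$ currently adjacent to both. The key observation is the following.

$$\text{A complete set with at least two vertices lies in the patch of its most recently added line.}\qquad(2)$$

An update of $x,y$ can change the patch of another line $e$ only if $x$ and $y$ both belong to that patch when $x-y$ is present. Both ends of $e$ then lie in $\{x,y\}\cup ne(x,y)$. Hence at most $(p+2)^2$ patches change, and we recompute them.

The flag is raised when some patch is not chordal, which gives the first claim. The family $\mathcal K$ consists of the singletons, the extra sets, and the cliques of each chordal patch. An update changes $p^{O(1)}$ members. By (2), all members have size at most $p+2$, and $\mathcal K$ contains all cliques of $H$ when the flag is down.

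For each line $e$ and each $k\geq2$, keep a balanced binary tree whose leaves are the members $K$ that contain $e$ and satisfy $|K\cap U_e|\geq k$. Call $K\cap U_e$ the *trace* of $K$. Each node $\tau$ of this tree stores two things:

- the graph $P_\tau$, which is the union of the complete graphs on the traces below $\tau$, and is a subgraph of $H_e$;
- a set of *representatives* chosen among the leaves below $\tau$.

A leaf represents itself. At an internal node $\tau$, group the representatives of the two children according to whether their traces are $k$-linked in $P_\tau$. Keep one from each group, and join the others to it by edges of $\Gamma_k$.

By Lemma 13, each node has at most $p+2$ representatives. Its data can thus be computed from its children in time $p^{O(1)}$ by maximum flow. Inserting or deleting a leaf requires recomputing $O(\log n)$ nodes, and each member is a leaf of $p^{O(1)}$ trees. This proves the time bound. It remains to compare $\Gamma_k$ with $J_k$ when the flag is down.

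First, suppose that $|K\cap K'|\geq k$. Let $e$ be the most recently added line of $K\cap K'$. By (2), both members are leaves of the tree for $e$ and $k$, and their traces share $k$ vertices. Following representatives upward connects each of them in $\Gamma_k$ to a representative at the root. The traces of these two representatives are $k$-linked in the root graph, by transitivity. They are therefore the same representative, and $K$ and $K'$ are connected in $\Gamma_k$.

Second, suppose that $K$ and $K'$ are adjacent in $\Gamma_k$. Their traces are $k$-linked in some patch $H_e$, which is chordal. In a junction tree of $H_e$, take the path from a clique containing the first trace to a clique containing the second. Each separator on it meets every path between the traces, and so has at least $k$ vertices. The cliques of $H_e$ belong to $\mathcal K$, so $K$ and $K'$ are connected in $J_k$. ∎

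### 4.2 General updates

A graph is *$d$-degenerate* if each of its subgraphs has a vertex of degree at most $d$. For a chordal graph, the least such $d$ is the largest clique size minus one.

**Proposition 9.** *Given $d\geq2$, let $G$ evolve by arbitrary updates while remaining $d$-degenerate. A deterministic algorithm decides after each update whether $G$ is chordal, in amortized time $d^{O(1)}\log^3 n$.*

PROOF. Maintain an orientation of $G$ with out-degrees at most $\Delta=O(d)$ (see Proposition 12 in the appendix). For each pair $a,b$, store in a dictionary the set of vertices pointing to both, when it is nonempty. A change of one out-neighborhood affects $O(\Delta^2)$ pairs, so this takes amortized time $d^{O(1)}\log^2 n$. Every other common neighbor of $a$ and $b$ is an out-neighbor of one of them. We can therefore list $ne(a,b)$ in time $O((\Delta+|ne(a,b)|)\log n)$.

Call a nonadjacent pair *crowded* if more than $d$ vertices point to both of its members, and maintain the number of crowded pairs. The common neighbors of a crowded pair are not pairwise adjacent, because $G$ has no complete set of size $d+2$. A crowded pair thus lies on a chordless cycle of length four. While one exists, we answer that $G$ is not chordal. When none exists, every nonadjacent pair has at most $d+2\Delta$ common neighbors.

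Let $H$ be a copy of $G$ as it was at the last moment without a crowded pair. It has its own orientation and dictionary, and we record the pairs on which it differs from $G$. Whenever $G$ has no crowded pair, we bring $H$ up to date. By Lemma 14 in the appendix, the differing pairs can be updated in such an order that each has at most $p=2d+2\Delta$ common neighbors at its turn. All intermediate graphs are $d$-degenerate, and $H$ undergoes no more updates in total than $G$.

Apply Lemma 8 to $H$. Maintain the number $c_1$ of components of $H$ and the numbers of components of the $\Gamma_k$ by Proposition 12. By Lemma 7, $H$ is chordal exactly when the flag is down and these numbers sum to $n$. Each update of $H$ causes $d^{O(1)}\log n$ changes, each of amortized cost $O(\log^2 n)$. ∎

## 5 APPLICATION TO GREEDY SEARCH

Suppose that a move adding $a-b$ changes the score by $g(a,b,ne(a,b))$, for some function $g$ whose values can be compared in constant time. Proposition 1 of [2] gives this form for the usual criteria, such as BDe. By Proposition 4, a proposed move can be checked, scored and performed with one evaluation of $g$ and amortized time $O(\omega\log n)$.

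Hill-climbing needs the best of all moves. Few scores change at each step, a fact exploited for forward selection in [7, 17]. However, one move can change the legality of $\Omega(n^2)$ others, for instance by cutting a tree into two halves. These changes need not be listed.

**Proposition 10.** *After $O(n^2)$ evaluations of $g$ and an initialization in time $O(n^2\log^4 n)$, a best-scoring move can be maintained along any sequence of moves from the empty graph. A move on $x,y$ requires $O(\delta+\omega^2)$ evaluations and amortized time $\delta\,\omega^{O(1)}\log^5 n$, where $\delta=1+|ne(x)|+|ne(y)|$.*

PROOF. Run the structures of Proposition 4 and Lemma 8 on $G$. The lemma applies because the pair of a move has fewer than $\omega$ common neighbors. Its flag is never raised. Set $\Gamma_1=G$.

Keep the removable lines in a heap, ordered by gain. A line $a-b$ is removable exactly when $ne(a,b)$ is complete. A move on $x,y$ changes the subgraph induced by $ne(a,b)$ only if $a,b\in\{x,y\}\cup ne(x,y)$. So $O(\omega^2)$ lines must be tested and scored again.

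For each nonadjacent pair $a,b$, let $S=ne(a,b)$ and $k=|S|+1$. We create a *candidate edge* of weight $-g(a,b,S)$ between two nodes of $\Gamma_k$. If $S$ is empty, these nodes are $a$ and $b$. Otherwise, they are two extra members $S\cup\{a\}$ and $S\cup\{b\}$ of $\mathcal K$.

The components of $J_k$ correspond to the components of a junction tree that remain after deleting the edges and nodes with fewer than $k$ vertices in their separators or cliques. By Proposition 1 and Lemma 8, adding $a-b$ is therefore a move exactly when its candidate edge joins two components of $\Gamma_k$.

Give the edges of the $\Gamma_k$ weight $-\infty$. Maintain a minimum spanning forest of their disjoint union together with the candidate edges, and keep the candidates of this forest in a heap. By Kruskal's algorithm, the lightest of them is a lightest candidate joining two components. It is a best addition, and we compare it with the best removal.

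A move on $x,y$ affects only the candidates of the pairs $\{x,y\}$, $\{x,c\}$ with $c\in ne(y)$, and $\{y,c\}$ with $c\in ne(x)$. We withdraw these $O(\delta)$ candidates and their extra members before the move. We recreate them afterward, using TEST to obtain the common neighbors.

All other extra members remain complete. Indeed, suppose that $x-y$ is removed and that the member $S\cup\{a\}$ of a pair $a,b$ contains $x$ and $y$. These cannot both lie in $S$, since $ne(x,y)$ would then contain the nonadjacent vertices $a$ and $b$. So we may assume $a=x$ and $y\in S$. Then $b\in ne(y)$, and the member has been withdrawn.

In total, the spanning forest receives $\delta\,\omega^{O(1)}\log n$ updates. Each has amortized cost $O(\log^4 n)$ by Proposition 12. The initialization inserts $\binom n2$ candidates between nodes of $\Gamma_1$. ∎

## 6 CONCLUSION

We showed that a step in the inclusion boundary of a chordal graph can be tested and performed in amortized time $O(\omega\log n)$. This is optimal for bounded clique size, and the exponent of $\omega$ is optimal under the online matrix-vector conjecture. We also obtained polylogarithmic dependence on $n$ for recognizing chordality under arbitrary updates of sparse graphs, and for selecting the best move.

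Several questions remain. Our bounds are amortized, whereas the $O(n)$ bound of [13] holds for each operation. Our lower bounds leave room for time $O(\omega+\log n)$. We have not optimized the polynomial factors in Propositions 9 and 10, and the former gives no gain on dense graphs. An experimental comparison with the representations of [19] also remains to be done.

## APPENDIX

**Proposition 11 (from [18], Section 6).** *Let $x$ have depth $\ell$ in a virtual tree with at most $n$ nodes, and let $U$ be its path to the root. Splaying $x$ in the virtual tree makes it the root without changing the represented rooted tree. It consists of $O(\ell)$ rotations between members of $U$ and splices along $U$, where a splice exchanges a middle child with the possibly absent right child. The change in the sum (1) satisfies $\ell+2\Delta\Phi\le O(\log n)$.*

**Proposition 12 (from [6, 12]).** *Consider a graph on at most $N$ nodes that starts without edges and undergoes edge insertions and deletions. Deterministic algorithms maintain:*

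1. *a spanning forest, and hence the number of components, in amortized time $O(\log^2N)$;*
2. *a minimum spanning forest in amortized time $O(\log^4N)$;*
3. *an orientation with out-degrees $O(d)$ in amortized time $O(d+\log N)$, provided that the arboricity stays at most a given $d$.*

A $d$-degenerate graph has arboricity at most $d$. In our uses, $N$ is polynomial in $n$ and nodes are allocated when they are first needed. Among parallel edges, only a lightest one is passed to these algorithms.

**Lemma 13.** *In a graph $P$ with $q\geq k$ vertices, being $k$-linked is an equivalence relation on the complete sets of size at least $k$. It has at most $q-k+1$ classes.*

PROOF. Reflexivity and symmetry are clear. Suppose that $A,B$ are $k$-linked and that $B,C$ are $k$-linked, and let $|Z|<k$. There are paths from $A$ to $B$ and from $B$ to $C$ that avoid $Z$. Their ends in $B$ are equal or adjacent, so some path from $A$ to $C$ avoids $Z$. This proves transitivity.

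We show by induction on $r$ that pairwise unlinked sets $A_1,\dots,A_r$ satisfy $r\le q-k+1$. This holds for $r=1$. For $r\ge2$, let $Z$ meet all paths from $A_1$ to $A_2$, with $|Z|\le k-1$. Let $C$ be the component of $P-Z$ containing $A_1\setminus Z$.

Each $A_i$ lies in exactly one of the induced subgraphs $P[C\cup Z]$ and $P-C$. The first contains $A_1$ and the second contains $A_2$. Unlinked sets remain unlinked in a subgraph. By induction,
$$r\le(|C|+|Z|-k+1)+(q-|C|-k+1)\le q-k+1.\qquad\blacksquare$$

**Lemma 14.** *Let $H$ and $G$ be $d$-degenerate graphs on the same vertices that differ on $t$ pairs. Suppose that, in each of them, nonadjacent vertices have at most $s$ common neighbors. The $t$ updates from $H$ to $G$ can be ordered so that every intermediate graph is a subgraph of $H$ or of $G$, and each pair has at most $s+d$ common neighbors when it is updated. Given orientations of both graphs with out-degrees $O(d)$, the order can be found in time $O(td\log n)$.*

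PROOF. Let $F$ consist of the lines common to $H$ and $G$. It suffices to order the additions from $F$ to $G$. The same construction for $H$, read backward, orders the removals from $H$ to $F$.

Let $Y$ be the set of ends of the lines to be added. Since $|Y|\le2t$, the graph $G[Y]$ can be read from the orientation within the stated time. Order $Y$ so that each vertex has at most $d$ earlier neighbors in $G[Y]$. Add the lines in the order of their later ends.

Consider the moment when $a-b$ is added, with $b$ the later end, and let $c$ be a common neighbor of $a$ and $b$. If $a-c$ and $b-c$ both belong to $F$, then $c$ is a common neighbor in $H$, where $a$ and $b$ are nonadjacent. There are at most $s$ such vertices. Otherwise, one of these two lines has already been added. Then $c$ belongs to $Y$, precedes $b$, and is adjacent to $b$ in $G$. There are at most $d$ such vertices. ∎
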